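\documentclass[pre,onecolumn]{revtex4}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\ath}{tanh^{-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bt}{\bar{t}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{TAP States of the SK Spin Glass Reachable by Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which approximate solutions of the TAP equations of the
zero-field SK model, with GOE couplings, can be found with $o(N)$
multiplications by the coupling matrix. Their symmetrized magnetization
distributions are exactly the terminal laws of a single-site martingale
problem, and each is reached to any fixed accuracy with a bounded number
of multiplications. At every $0<T<T_c$ their free energies include an
interval of positive length starting at the Parisi value $f_0$. For small
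$\tau=1-T/T_c$ none exceeds $f_0+\tau^5/9$, whereas the Bray--Moore theory
puts the dominant states at $f_0+8\tau^5/45$ to leading order.
\end{abstract}

\maketitle

Counting the solutions of the TAP equations \cite{TAP} and computing one of
them have long given different pictures of the Sherrington--Kirkpatrick (SK)
spin glass. Bray and Moore \cite{BM80} (BM) predicted exponentially many
solutions, spread over a band of free energies. Aspelmeier, Bray and Moore
\cite{ABM} (ABM) argued that these come in minimum--saddle pairs, with one
soft mode below a gapped spectrum. Numerical solutions look different. Their
spectrum is gapless \cite{BM79} and their free energies occupy a narrow range
\cite{Plefka02}, which was raised as an objection to the BM theory
\cite{CLPR}. ABM replied that the free energy found depends on the algorithm,
and that it typically lies well below the dominant one. Later simulations
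support this reply \cite{ABBM,AM19,AM21}, but they test particular iterations
and cannot say what another iteration might achieve.

Here we characterize, at every temperature, the approximate solutions
available to {\em any} algorithm that uses the couplings through $o(N)$
matrix--vector products. For this class we then prove the first half of the
ABM reply at all $T<T_c$, by constructing solutions at a continuum of free
energies above equilibrium. We prove the second half near $T_c$, by an
explicit upper bound on the free energy.

Rigorous work on the TAP complexity \cite{FMM,Boursier} does not address
which solutions can be computed. Bolthausen \cite{Bolthausen} constructed the
replica-symmetric solution. Montanari \cite{Montanari} constructed
approximate solutions from the Parisi solution at low temperature, assuming
full replica symmetry breaking, which Lopatto \cite{Lopatto} has since proved
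for all $T<T_c$. These are equilibrium states, and we know of no earlier
algorithm proved to reach an excited one. On the negative side, Huang and
Sellke proved low-degree hardness of finding gapped spin configurations at
$T=0$ \cite{HS25}. We borrow Gaussian conditioning from
\cite{Bolthausen,SAR} and the use of correlated copies of an algorithm from
\cite{HS21}. Descriptions of attainable empirical laws by stochastic control
have been developed for perceptron-type problems by Montanari and Zhou
\cite{MZ} and by Huang, Sellke and Sun.

Let $J$ be a symmetric $N\times N$ matrix with independent centered Gaussian
entries of variance $(1+\delta_{ij})/N$, so that $T_c=1$. For vectors we write
$\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. For
random variables $\|\cdot\|$ is the $L^2$ norm. All free energies are
multiplied by $\beta=1/T$. With $q=\|m\|^2$ and $\chi=\beta(1-q)$, the TAP
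free energy and its gradient are
\begin{align}
F&=-\frac{\beta}{2}\sum_{i,j}J_{ij}m_im_j-\frac N4\beta^2(1-q)^2
+\sum_i\Big(\tfrac12\ln(1-m_i^2)+m_i\ath m_i-\ln2\Big),\\
G&=\ath m-\beta(Jm-\chi m).
\end{align}
One has $F/N=N^{-1}\sum_if_1(m_i)+\frac12\langle m,G\rangle$, where
\begin{equation}
f_1(m)=-\ln2-\tfrac14\beta^2(1-q^2)+\tfrac12m\ath m+\tfrac12\ln(1-m^2).
\end{equation}

Let $\nu$ be a symmetric law on $[-1,1]$. We call $m\in(-1,1)^N$ a
{\em $\delta$-solution of type $\nu$} if $\|G\|\le\delta$ and the empirical
law of the $\pm m_i$ is within Wasserstein distance $\delta$ of $\nu$. Outside
an event of exponentially small probability $\|J\|\le3$, and then $\|\ath m\|$
is bounded. So, as $\delta\to0$, the free energy per spin of a
$\delta$-solution tends to $f(\nu)=\int f_1\,d\nu$, with $q=\int m^2d\nu$.

An {\em algorithm with $k$ products} chooses vectors $v_1,\dots,v_k$ in turn,
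is told $Jv_j$ after each choice, and returns $m$. It may be randomized, and we
place no limit on its other computations and assume no stability. We say that
$\nu$ is {\em realizable} if, for every $\delta>0$, some algorithm with a
number of products independent of $N$ returns a $\delta$-solution of type
$\nu$ with probability tending to one.

The realizable laws are described by the following single-site problem. Take
a filtration $(\mathcal F_t)_{0\le t\le q}$ with a planar Brownian motion
$W=(z,z')$ and two square-integrable martingales $m_t$, $r_t$. A process
written without its time index means its value at $t=q$. Let $P$ be the
orthogonal projection onto the Gaussian variables $\int\phi\cdot dW$, with
$\phi$ deterministic. Define a function $\eta:[0,q]\to\mathbb R^2$ and a
process $\zeta_t$ by
\begin{equation}
Pm=\chi z+\zeta,\qquad \zeta_t=\int_0^t\eta\cdot dW,\qquad\chi=\beta(1-q).
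\label{zeta}
\end{equation}
We speak of a {\em cavity model} if $m_0=r_0=0$,
\begin{equation}
m=\tanh\beta(z+r),
\label{tap}
\end{equation}
and, for all $0\le s\le t\le q$,
\begin{equation}
\E m_t^2=t,\qquad \E m_tr_t=\E z_t\zeta_t,\qquad
\E(r_t-r_s)^2\le\E(\zeta_t-\zeta_s)^2 .
\label{cav}
\end{equation}
Its {\em law} is the law of $\pm m$, with an independent sign.

\medskip\noindent{\bf Theorem 1.} {\em Let $\beta>0$. If $\nu$ is the law of
a cavity model, it is realizable. Otherwise there is $c>0$ such that, for
large $N$, every algorithm with at most $cN$ products returns a $c$-solution
of type $\nu$ with probability at most $e^{-cN}$.}

\medskip
By compactness, the second statement is uniform over the laws at a given
positive distance from the realizable ones. Let
$f_0=-\lim N^{-1}\ln Z_N$ be the equilibrium free energy, where $Z_N$ is the
SK partition function, and let $\tau=1-T$.

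\medskip\noindent{\bf Theorem 2.} {\em For every $\beta>1$ there is
$\varepsilon_\beta>0$ such that every number in $[f_0,f_0+\varepsilon_\beta]$
equals $f(\nu)$ for some realizable $\nu$.}

\medskip\noindent{\bf Theorem 3.} {\em For all sufficiently small $\tau>0$,
uniformly over realizable $\nu\ne\delta_0$,}
\begin{equation}
f_0-o(\tau^5)\le f(\nu)\le f_0+\tau^5/9 .
\end{equation}

The trivial solution has $f(\delta_0)=-\ln2-\beta^2/4\le f_0$, so it obeys the
upper bound as well. We prove the three theorems in order and then compare the
last with the BM prediction.

\medskip
We begin Theorem 1 by describing what an algorithm learns about $J$. We may
assume that $v_1,\dots,v_k$ are orthonormal. Let $\Pi_j$ project onto the span
of $v_1,\dots,v_j$, let $\xi_j$ be independent standard Gaussian vectors, and
put $g_j=(1-\Pi_j)Jv_j+\Pi_j\xi_j$. Given the history up to the choice of
$v_j$, the compression of $J$ to the complement of $v_1,\dots,v_{j-1}$ is
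still a GOE matrix. Hence $g_j$ is a standard Gaussian vector independent of
that history. For $x=\sum_ja_jv_j$,
\begin{equation}
Jx=\sum_ja_jg_j+\sum_j\langle g_j,x\rangle v_j+\sum_j(\mathsf Ea)_jv_j ,
\label{cond}
\end{equation}
where $\mathsf E$ is symmetric, $\mathsf E_{jl}=-\langle v_j,\xi_l\rangle$ for
$j<l$, and $\mathsf E_{ll}=\langle v_l,Jv_l\rangle-2\langle v_l,\xi_l\rangle$.
These entries are independent centered Gaussians of variance at most $6/N$. So
$\|\mathsf E\|\le C\sqrt{k/N}+\varepsilon$ except with probability
$2e^{-N\varepsilon^2/C}$.

The single-site version of this structure is a {\em chain}: a sequence of real
random variables $v_1,g_1,\dots,v_k,g_k$ in which the $v_j$ are orthonormal in
$L^2$ and each $g_j$ is standard normal and independent of its predecessors.
Let $\TT$ be the isometry $v_j\mapsto g_j$, so that
$\TT^*y=\sum_j\E[g_jy]v_j$.

Every chain can be run on $J$ with $k$ products. Draw each coordinate of the
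next vector $v_j$ from its conditional law given the earlier variables at that
site, orthonormalize, multiply by $J$, and form $g_j$. The sites then carry
independent copies of the chain. By the law of large numbers,
orthonormalization changes the vectors by $o(1)$. Equation (\ref{cond}) shows
that $J$ acts on their span as $\TT+\TT^*$, up to $o(1)$ in probability.

We prove the first half of Theorem 1 under weaker hypotheses, which will be
needed later. Write $\Gamma(Y)=\E[YY^{\top}]$, $X_t=(m_t,r_t)$,
$Z_t=(z_t,\zeta_t)$, and
\begin{equation}
D(t)=\Gamma(Z-Z_t)-\Gamma(X-X_t),\qquad D_*=\Gamma(Z)-\Gamma(X).
\end{equation}
A {\em weak model} may have $X_0\ne0$. It satisfies (\ref{tap}) and, in place
of (\ref{cav}),
\begin{equation}
D(t)\succeq0\quad(0\le t\le q),\qquad D_*=\mathrm{diag}(0,d),\quad d\ge0 .
\label{weak}
\end{equation}
Every cavity model is a weak model.

\medskip\noindent{\bf Lemma 1.} {\em The law of a weak model is realizable.}

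\medskip
To see this, fix $\varepsilon>0$. All auxiliary noise will be independent of
the model and included in $\mathcal F_0$. Let $\omega=(\omega_1,\omega_2)$ be
centered noise with $\Gamma(\omega)=D_*+\varepsilon^2I$, such that
$\omega_2=0$ with probability at least $1-\varepsilon^2$. Then
$\Gamma(X_t+\omega)-\Gamma(Z_t)=D(t)+\varepsilon^2I$. Choose
$0=t_0<\dots<t_n=q$ with
$C_j:=\Gamma(Z_{t_{j+1}}-Z_{t_j})\preceq\varepsilon^2I$, and define
\begin{equation}
Y_j=X_{t_j}+\omega-\sum_{i<j}U_i,\qquad U_j=C_j\Gamma(Y_j)^{-1}Y_j+\xi_j ,
\end{equation}
where $\xi_j$ is fresh centered noise of covariance
$C_j-C_j\Gamma(Y_j)^{-1}C_j$. Thus $U_j$ is $\mathcal F_{t_j}$-measurable,
$\Gamma(U_j)=C_j$, and $U_j$ is orthogonal to $Y_j-U_j$. By induction
$U_0,\dots,U_{j-1},Y_j$ are mutually orthogonal and
$\Gamma(Y_j)=D(t_j)+\varepsilon^2I\succeq C_j$, so the definition makes sense.

The map sending the components of $U_j$ to those of $Z_{t_{j+1}}-Z_{t_j}$ is
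an isometry. Orthonormalizing block by block makes it the isometry $\TT$ of a
chain. Put $(\hat m,\hat r)=\sum_jU_j$. Since $\Gamma(Y_n)=\varepsilon^2I$, we
have $\hat m=m+O(\varepsilon)$ and $\hat r=r+\omega_2+O(\varepsilon)$ in
$L^2$. Moreover $\TT\hat m=z$ and $\TT\hat r=\zeta$, so (\ref{zeta}) gives
$\TT^*m=\chi\hat m+\hat r$. Hence
\begin{equation}
(\TT+\TT^*)\hat m=\chi m+z+r+\omega_2+O(\varepsilon).
\end{equation}
Run the chain on $J$, sample $(m,r,\omega)$ at each site from its conditional
law, and return $\tanh\beta(z+r+\omega_2)$. This vector is within
$O(\varepsilon)$ of both $m$ and $\hat m$, so it is an
$O(\varepsilon)$-solution of the required type. Lemma 1 follows.

For the second half of Theorem 1, suppose that no such $c$ exists. Along a
sequence $N\to\infty$, algorithms with $k=o(N)$ products then return
$o(1)$-solutions of type $\nu$ with probability $e^{-o(N)}$. We extract a
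cavity model in three steps.

First we obtain a chain. With one more product, $m$ lies in the span of the
$v_j$. We may intersect the event of success with the events that
$\|J\|\le3$, that $\|\mathsf E\|=o(1)$, and that $\|\sum a_jg_j\|\le3|a|$ for
all $a$. The vectors $(\langle v_j,m\rangle)_j$ and $(\langle g_j,m\rangle)_j$
then lie in a fixed ball of $\mathbb R^k$, which has an $o(1)$-net of size
$e^{o(N)}$. So on a sub-event $\mathcal E$, still of probability $e^{-o(N)}$,
both are within $o(1)$ of deterministic vectors $a$ and $b$.

Condition on $\mathcal E$. By the chain rule, the relative entropies of the
$g_j$ given their histories, with respect to the standard Gaussian, have
expected sum at most $-\ln\Pr(\mathcal E)=o(N)$. Relative entropy with respect
to a product measure dominates the sum over the marginals. Pick a uniform site
$i$, and let $\tilde g_j$ be the monotone rearrangement of $g_j(i)$ to a
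standard normal, given $i$ and the history. Talagrand's inequality
\cite{Tal96} says that the squared Wasserstein distance to the Gaussian is at
most twice the relative entropy. It gives
$\sum_j\E(g_j(i)-\tilde g_j)^2=o(1)$. The variables $v_j(i),\tilde g_j$ form a
chain, which we again call $v_j,g_j$. In this chain put
\begin{equation}
m=\sum_ja_jv_j,\qquad r=\TT^*m-\chi m,\qquad z=\TT m,\qquad\zeta=\TT r .
\end{equation}
The coefficient vector of $\TT^*m$ is $b+o(1)$. So (\ref{cond}) gives
$\|m-\tanh\beta(z+r)\|\to0$, and the law of $\pm m$ tends to $\nu$.

Second, we construct a filtration. Represent the chain as
$v_j=V_j(|\omega|,g_1,\dots,g_{j-1})$, with $\omega$ an independent standard
normal. Replace $V_j$ by
$\mathrm{sgn}(\omega)V_j(|\omega|,\mathrm{sgn}(\omega)g)$. In law this
multiplies the whole chain by an independent sign, and it makes $\E v_j=0$. For
$0\le s\le1$ and $0\preceq C\preceq I$, write $(\omega,g)$ as a sum of two
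independent Gaussian vectors, the first of covariance $s\oplus C$. Let
$\Psi_s(C)$ be the Gram matrix of the conditional expectations of the $v_j$
given the first summand. It lies between $0$ and $I$ and increases with $s$
and $C$.

Equivalently, $\Psi_s(C)_{jl}=\E[v_jv_l']$ for two copies of $(\omega,g)$ with
cross-covariance $s\oplus C$. This expression is continuous in $(s,C)$, by
$L^2$ approximation of the $V_j$. It involves $C_{j'l'}$ only for $j'<j$ and
$l'<l$. So $\Psi_s$ has a unique fixed point $C_s=\Psi_s^k(0)$, which increases
continuously from $C_0=0$ to $C_1=I$.

Reveal $(\omega,g)$ by a Gaussian process $(\omega_s,g_s)$ with independent
increments and covariance $s\oplus C_s$. In its filtration the conditional
expectations of $v$ and of $g$ both have Gram matrix $C_s$. Also
$\E[g_s|\omega,g]=C_sg$. Therefore
\begin{equation}
\Gamma(X_s)=\Gamma(Z_s),\qquad \E[mZ_s]=\E[(\chi z+\zeta)Z_s].
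\label{equal}
\end{equation}

Third, we pass to the limit. By the second identity and Cauchy--Schwarz, an
increment of $\chi z_s+\zeta_s$ has no larger variance than the corresponding
increment of $m_s$. We may thus use $t=\E m_s^2$ as the time, and all four
processes then have uniformly Lipschitz variances. Keep them constant after
their final time, which tends to $q$. Take a subsequential limit in law at
rational times, and extend it to all times by $L^2$ continuity.

The martingale property, the independence of the increments of $Z$ from the
past, and (\ref{tap}) hold in the limit. The variables $m_t^2$ are uniformly
integrable, because $m$ is $L^2$-close to a bounded variable. Hence all
identities in (\ref{equal}) survive except the one for $r_t^2$. For the
increments of $r$, Fatou's lemma gives the inequality in (\ref{cav}). Finally
write $\zeta_t=\int_0^t\e e\cdot dW$, for a deterministic $\mathbb R^2$-valued
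integrand $e$, completing $z'$ by independent noise where its second component
vanishes. The second identity in (\ref{equal}) becomes (\ref{zeta}) with
$\eta=e$. This is a cavity model with law $\nu$, and Theorem 1 is proved.

\medskip
Two properties of cavity models will be used below. The first concerns the
free energy. With $u=z+r$, the second condition in (\ref{cav}) gives
$\E mu=2\E mr+\chi q$, so
\begin{equation}
f(\nu)=\beta\,\E mr-\E\ln2\cosh\beta u-\tfrac14\beta^2(1-q)^2 .
\label{free}
\end{equation}
The second is that Plefka's stability condition \cite{Plefka82} is saturated,
as observed numerically.

\medskip\noindent{\bf Lemma 2.} {\em In a cavity model with $q>0$,
$x_p:=1-\beta^2\E(1-m^2)^2=0$.}

\medskip
For the proof write $m=\varphi(u)$, so that $\E\varphi'(u)=\chi$, and put
$\kappa=\|\varphi'(u)\|$. Suppose that $\kappa<1$. Let $\bt=q-t\to0$ and
$u_t=z_t+r_t$. By (\ref{cav}), $\|u-u_t\|=O(\bt^{1/2})$. We have
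$m-\varphi(u_t)=\Lambda(u-u_t)$, where $\Lambda$ is bounded and
$\Lambda-\varphi'(u_t)\to0$ in probability. For a standard normal $g$ in the
span of the increments of $W$ after time $t$, uniformly in $g$,
\begin{equation}
\E gm=\chi\,\E gz+\E[g\varphi'(u_t)(r-r_t)]+o(\bt^{1/2}).
\end{equation}
Since $g$ is independent of $u_t$, it follows that
\begin{equation}
\|r-r_t\|\le\|\zeta-\zeta_t\|\le\kappa\|r-r_t\|+o(\bt^{1/2}).
\end{equation}
Thus $\|r-r_t\|=o(\bt^{1/2})$. But then
$\bt^{1/2}=\|m-m_t\|\le\|m-\varphi(u_t)\|\le\kappa\bt^{1/2}+o(\bt^{1/2})$, a
contradiction.

If $\kappa>1$ we shift the reaction term, as the parameter $B$ of BM does. With
$\sigma=\varphi'(u)>0$, the function $b\mapsto b+\E[\sigma/(1+b\sigma)]$ is
strictly convex and unbounded, and its slope at $0$ is negative. So it returns
to the value $\chi$ at some $b>0$, with positive slope. Let $\varphi_b$ be the
inverse of $m\mapsto\beta^{-1}\ath m+bm$. Then $m=\varphi_b(u+bm)$, and
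$\varphi_b'=\sigma/(1+b\sigma)$ has mean $\chi-b$ and norm less than one.
Conditions (\ref{zeta}) and (\ref{cav}) are preserved by
$(r,\zeta,\chi)\mapsto(r+bm,\zeta+bz,\chi-b)$, so the same contradiction
arises. This proves Lemma 2.

\medskip
We turn to Theorem 2. The plan is to write the equilibrium state as a model
with $D\equiv0$, and then to deform it so that $D$ becomes positive definite.

Let $\mu_P$ be the Parisi measure. Let $\Phi$ solve
$\Phi_t+\frac12\Phi_{xx}+\frac12\mu_P[0,t]\Phi_x^2=0$ with
$\Phi(1,x)=\ln2\cosh\beta x$. Put $M=\Phi_x/\beta$, $\sigma=M_x$ and
$\gamma(t)=\beta\mu_P[0,t]$, and let
$dx_t=dz_t+\gamma(t)M(t,x_t)\,dt$ with $x_0=0$. We use the following known
facts.

(i) $-f_0=\Phi(0,0)-\frac12\beta^2\int_0^1t\,\mu_P[0,t]\,dt$ \cite{Tal06}.

(ii) $M$ and all its $x$-derivatives are bounded and continuous, $\sigma>0$,
and $\E M(t,x_t)^2=t$ on the support of $\mu_P$ \cite{AC,JT}.

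(iii) For $\beta>1$ the support of $\mu_P$ is an interval $[0,q]$ with
$0<q<1$ \cite{Lopatto}.

We keep this value of $q$ throughout the proof. Note that
$M(q,x)=\tanh\beta x$. With
$\LL_0=\partial_t+\frac12\partial_x^2+\gamma M\partial_x$,
\begin{equation}
\LL_0M=0,\qquad\LL_0\sigma=-\gamma\sigma^2,\qquad
\LL_0\sigma^2=\sigma_x^2-2\gamma\sigma^3 .
\end{equation}
By (ii) and (iii), $\E\sigma^2=1$ on $[0,q]$, and hence
$\gamma=\E\sigma_x^2/(2\E\sigma^3)$ on $[0,q)$. Repeated use of It\^o's formula
in this identity shows that $\gamma$ extends smoothly to $[0,q]$. It is
positive on $(0,q]$.

Put $\alpha(t)=\int_t^q\gamma$, $m=\tanh\beta x_q$ and $r=x_q-z_q$. Then
$m_t=M(t,x_t)$, $r_t=\int_0^t\gamma m_s\,ds+\alpha(t)m_t$ and
$\E\sigma=\chi+\alpha$. So $dr=\alpha\,dm$ and $\eta=(\alpha,0)$, and
(\ref{cav}) holds with equality. This {\em Parisi model} is the one behind the
algorithm of \cite{Montanari}. It has $\E mr=\int_0^q\gamma t\,dt$ and, by
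It\^o's formula,
\begin{equation}
\E\ln2\cosh\beta x_q=\Phi(0,0)+\tfrac\beta2\textstyle\int_0^q\gamma t\,dt
-\tfrac12\beta^2(1-q).
\end{equation}
Equation (\ref{free}) and fact (i) show that its free energy is $f_0$.

We deform the process $x_t$ in three ways, again writing $\bt=q-t$.

(a) With probability $c_0$, start from $x_0=\pm1$, with a fair sign.

(b) Add $\bt\,b(x_t)$ to the drift, where $b$ and all its derivatives are
bounded.

(c) At finitely many times $s\in(0,q)$, add to $x$ a {\em kick}, that is, a
bounded function of the path of $z$ up to time $s$.

We take $b$ and the kicks to depend linearly on finitely many parameters, which
together with $c_0$ form a vector $c$. We still define $m=\tanh\beta x_q$ and
$r=x_q-z_q$, so (\ref{tap}) holds, and we let $m_t,r_t$ be their conditional
expectations. The function $D$ is polynomial in $c_0$. Given $x_0$, the pair
$(m,r)$ is smooth in the other parameters as an element of $L^2$. So $D$
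depends smoothly on $c$, uniformly in $t$.

It is convenient to change basis, by defining
\begin{equation}
H=D_{12}-\alpha D_{11},\qquad K=D_{22}-2\alpha D_{12}+\alpha^2D_{11}.
\end{equation}
Then $D\succeq0$ holds whenever $D_{11}\ge0$, $K\ge0$ and $H^2\le D_{11}K$.
Write $dm=\mu\,dz$ and $dr=(\alpha\mu+\pi)\,dz$, and put
$\varsigma=\E\mu-\chi-\alpha$, $\delta_1=1-\E\mu^2$ and
$\delta_2=\varsigma-\E\mu\pi$. Differentiation in $t$ gives
\begin{equation}
-D_{11}'=\delta_1,\qquad-H'=\delta_2-\gamma D_{11},\qquad
-K'=\varsigma^2-\E\pi^2-2\gamma H ,
\label{ode}
\end{equation}
and $D_{11},H,K$ vanish at $t=q$. Deformation (a) alone leaves $\pi=0$.

The delicate point is $t=q$. We impose that the four moments $\E m^{2j}$,
$1\le j\le4$, keep their Parisi values. We claim that then, as $\bt\to0$,
\begin{equation}
D_{11}=-\tfrac13\bt^3\,\E[\sigma^2b']+O(\bt^4),\qquad
H=\tfrac1{24}\bt^4\,\E[\sigma_xb''+2\gamma\sigma^2b']+O(\bt^5),
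\label{end}
\end{equation}
with the expectations taken at time $q$.

Indeed, let $\mathsf b=\gamma M+\bt b$ be the drift and $\LL$ the corresponding
space-time generator. After the last kick, $\mu$ and $\pi$ are smooth functions
of $(t,x_t)$ with bounded derivatives. The backward equations for $m_t$ and
$r_t$ give
\begin{equation}
\LL\mu=-\mathsf b_x\mu,\qquad\LL\pi=\gamma\mu-\mathsf b_x(1+\pi),
\end{equation}
with $\mu=\sigma$ and $\pi=0$ at $t=q$. Hence $\mu=\sigma+O(\bt^2)$ and
$\pi=\frac12\bt^2b'+O(\bt^3)$, and likewise for the $x$-derivatives. Also
\begin{equation}
\delta_1'=\E[2\mathsf b_x\mu^2-\mu_x^2]
=2\bt\,\E[\sigma^2b']-\E[\LL_0\sigma^2]+O(\bt^2),\qquad
\delta_2'=\gamma\delta_1+\E[2\mathsf b_x\mu\pi-\mu_x\pi_x].
\end{equation}
At $t=q$ the functions $\sigma$, $\sigma^2$, $\LL_0\sigma^2$ and
$\LL_0^2\sigma^2$ are even polynomials in $m$ of degree at most eight. Their
means therefore have the Parisi values $\chi,1,0,0$. So $\delta_1$ and
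$\delta_2$ vanish at $q$, and $\E[\LL_0\sigma^2]=O(\bt^2)$. This gives
$\delta_1=-\bt^2\E[\sigma^2b']+O(\bt^3)$, and then
$\delta_2=\frac16\bt^3\E[\sigma_xb'']+O(\bt^4)$. Integrating (\ref{ode}) proves
(\ref{end}).

After the last kick, $D$ is jointly smooth in $(t,c)$ up to $t=q$. By Taylor's
formula, $D_{11}/\bt^3$ and $H/\bt^4$ therefore vary smoothly in $C[0,q]$ along
any smooth curve of parameters that fixes the four moments. The same estimates
give
\begin{equation}
\textstyle\int_t^q\E\pi^2=O(|c|^2\bt^5).
\label{cost}
\end{equation}

A dot will denote a first-order variation at $c=0$, and $f$ will stand for
$\E f_1(m)$. Kicks can vary the four moments and $f$ independently. For if
$\psi(x_q)$ is a nonzero linear combination of $m^2,m^4,m^6,m^8$ and $f_1(m)$,
a kick $\xi$ at time $s$ changes its mean at the rate
$\E[\xi\,\partial_x\E(\psi(x_q)|x_s)]$. This is nonzero for suitable $\xi$ when
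$s$ is near $q$.

Let $\mathcal V$ be the space of variations of types (b) and (c) that fix the
four moments to first order. On $\mathcal V$,
\begin{equation}
\dot f=\tfrac\beta2\Big(\dot D_{12}(0)+\int_0^q\gamma\dot D_{11}\,dt\Big).
\label{fdot}
\end{equation}
This follows from $\dot f=\frac\beta2\E[(z+r)\dot m-m\dot r]$,
$\dot D_{12}(0)=\E[(z-r)\dot m-m\dot r]$ and
$\dot D_{11}(t)=2\E[m_t\dot m]$, together with $r=\int_0^q\gamma m_t\,dt$.

\medskip\noindent{\bf Lemma 3.} {\em The pairs
$(\dot D_{11}/\bt^3,\dot H/\bt^4)$ produced by $\mathcal V$ are dense among the
pairs in $C[0,q]^2$ whose first component vanishes at $0$.}

\medskip
By the Hahn--Banach theorem, it suffices to show that a pair of measures
annihilating them is a multiple of the functional $\dot D_{11}(0)$. On $[0,q)$
such a pair acts as $\int\dot D_{11}d\lambda_1+\int\dot D_{12}d\lambda_2$, with
$\lambda_1,\lambda_2$ locally finite.

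Test it with a kick $\xi$ at time $s$ such that $\E[\xi|x_s]=0$. To first order
this preserves the law of $x_s$. So it belongs to $\mathcal V$, and
$\dot D(t)=0$ for $t\ge s$. With $\sigma_s=\sigma(s,x_s)$ we have
$\dot m_s=\sigma_s\xi$ and $\dot r_s=(1+\alpha(s)\sigma_s)\xi$. For $t<s$ this
gives
\begin{equation}
\dot D_{11}(t)=2\E[\xi\sigma_sm_t],\qquad
\dot D_{12}(t)=\E[\xi(m_t+\sigma_sn_t)],\qquad
n_t=(\alpha(t)+\alpha(s))m_t-x_t-2\textstyle\int_t^s\gamma m_{t'}\,dt' .
\end{equation}
It follows that $\mathcal B+\sigma_s\mathcal A$ is a function of $x_s$, where
\begin{equation}
\mathcal B=\int_{[0,s)}m_t\,d\lambda_2,\qquad
\mathcal A=\int_{[0,s)}(2m_t\,d\lambda_1+n_t\,d\lambda_2).
\end{equation}

Given $x_s=y$, the law of the path is equivalent to that of a Brownian bridge.
So, for almost every $y$, the continuous functional
$\mathcal B+\sigma(s,y)\mathcal A$ is constant on continuous paths from $0$ to
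$y$. By dominated convergence it is constant on all continuous paths starting
at $0$. As $\sigma(s,\cdot)$ is not constant, $\mathcal A$ and $\mathcal B$ are
separately constant.

Differentiate $\mathcal B$ at the zero path. Since $\sigma>0$, we find that
$\lambda_2=a\delta_0$ on $[0,s)$ for some number $a$. Then
$\mathcal A=2\int m_t(d\lambda_1-a\gamma\,dt)$, and in the same way
$\lambda_1=a\gamma\,dt+a'\delta_0$. This holds for every $s<q$. By
(\ref{fdot}), our functional is $2a\dot f/\beta+a'\dot D_{11}(0)$ plus a linear
combination of the two leading coefficients in (\ref{end}).

Kicks in $\mathcal V$ change $f$ but not those coefficients, so $a=0$. Any $b$
can be brought into $\mathcal V$ by adding kicks. Finally, $\E[\sigma^2b']$ and
$\E[\sigma_xb'']$ are independent functionals of $b$. To see this, compare
$b=\tanh\beta x$, for which the second is positive, with
$b=\varepsilon^{-1}\tanh\varepsilon x$, for which they tend to $1$ and $0$. So
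the remaining combination vanishes, and Lemma 3 is proved.

We can now choose the deformation. Fix one variation with $\dot c_0=1$,
corrected by kicks so as to preserve the four moments. We have
$D(0)=D_*+\Gamma(X_0)$. For this variation, to first order, the Gram matrix of
$(m_0,r_0-\alpha(0)m_0)$ is $c_0(w,1)^{\top}(w,1)$, where $w=M(0,1)>0$. Multiply
the variation by a small $\theta>0$ and add an element of $\mathcal V$. By
Lemma 3 we can arrange that, to any desired uniform accuracy,
\begin{equation}
\dot D_{11}/\bt^3\approx t+\theta w^2/q^3,\qquad
\dot H/\bt^4\approx-\kappa t+\theta w/q^4 ,
\label{target}
\end{equation}
where $\kappa>0$ is to be chosen. Since $\dot H(0)$ does not vanish identically
on $\mathcal V$, we can also arrange that $\dot H(0)=\theta w$ exactly. This
says that $\dot D_{*,12}=0$.

Let $k_0=\inf_{0\le t<q}2\bt^{-5}\int_t^q\gamma(s)s(q-s)^4ds$, which is
positive. Take $\kappa=k_0/(4q)$, then $\theta$ small, and then the error in
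(\ref{target}) small. By (\ref{ode}), $\dot K=-2\int_t^q\gamma\dot H$, so
$\dot K\ge\frac12k_0\kappa\bt^5$. Hence
\begin{equation}
\begin{pmatrix}\dot D_{11}/\bt^3&\dot H/\bt^4\\
\dot H/\bt^4&\dot K/\bt^5\end{pmatrix}\succ0\ \text{ uniformly on }[0,q),
\qquad\dot K(0)>\theta .
\label{strict}
\end{equation}
By (\ref{fdot}) we also have $\dot f>0$, because the variation with
$\dot c_0=1$ adds only $O(\theta)$ to that formula.

The four moments and $D_{*,12}$ have independent differentials. Enlarge the
finite family so that it includes variations witnessing this. The implicit
function theorem gives a smooth curve $c(\varepsilon)$, tangent to our
variation, along which the moments are fixed and $D_{*,12}=0$. On this curve
$c_0>0$ for small $\varepsilon>0$, and $D_{*,11}=q-\E m^2=0$. By (\ref{ode}),
(\ref{cost}) and (\ref{strict}), $D(t)\succeq0$ for all $t$ when
$\varepsilon>0$ is small. Moreover
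$D_{*,22}=K(0)-\theta\varepsilon+O(\varepsilon^2)>0$.

These are therefore weak models, and Lemma 1 makes their laws realizable. Their
free energy is continuous in $\varepsilon$, starts at $f_0$, and has positive
slope. This proves Theorem 2. All the states so constructed have the
equilibrium value of $q$.

\medskip
For Theorem 3, consider any sequence of cavity models with $q>0$ and
$\tau\downarrow0$. Lemma 2 and $0\le\E m^4\le q$ give
$q\le1-\beta^{-2}\le2q$. Divide $m,r,W,\zeta$ by $\sqrt q$ and time by $q$.
Then $t\in[0,1]$, equations (\ref{zeta}) and (\ref{cav}) keep their form with
the same $\chi$, and
\begin{equation}
m=\varphi(u),\qquad\varphi(x)=q^{-1/2}\tanh(\beta\sqrt q\,x),\qquad
\E\varphi'(u)=\chi,\qquad\E\varphi'(u)^2=1 .
\end{equation}
In particular $\chi\le1$. Note that $|\varphi''|\le C\min(\sqrt q,q|x|)$ and
$|\varphi'''|\le Cq$.

Write $\varphi(z)=z\,\E\varphi'(z)+h(z)$. With $\epsilon=\frac23q^2$,
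\begin{equation}
h=\sqrt\epsilon\,(\hat h+o(1)),\qquad\hat h=-(z^3-3z)/\sqrt6 ,
\end{equation}
in every Gaussian Sobolev norm. For $g$ in the range of $P$ define
$Ag=gh'(z)-\E[gz]h''(z)$. Then $PAg=0$ and $\|A\|\le Cq$. Put $r_1=Pr$,
$r^\perp=r-r_1$, $m^\perp=m-Pm$ and $\rho=\|\zeta\|$. We know that
$\|r\|\le\rho\le2$. Our first task is to show that $\rho=O(q^2)$.

The remainder $m-\varphi(z)-\varphi'(z)r$ is at most
$C\min(|r|,\sqrt q\,r^2)$ in absolute value. Test it against a standard normal
$g$, using the second bound where $|g|\le q^{-1/4}$ and the first elsewhere.
Its projection under $P$ has norm $O(e)$, where $e=q^{1/4}\rho^2+q^{10}\rho$.
Also $\chi-\E\varphi'(z)=\E[\varphi''(z)r]+O(q\rho^2)=O(q\rho)$. Therefore
\begin{equation}
\zeta=\chi r_1+A^*r^\perp+O(e).
\label{lin}
\end{equation}
It follows that
$\|r^\perp\|^2\le2\rho(\rho-\|r_1\|)\le C\rho(q\|r^\perp\|+e)$, whence
\begin{equation}
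\|r^\perp\|\le C(q\rho+q^{1/8}\rho^{3/2}).
\label{perp}
\end{equation}
So $r=\zeta+o(\rho)$ in $L^2$. As $\zeta$ is Gaussian, $r^2/\rho^2$ is
uniformly integrable. Since $\varphi'$ is bounded and tends to $1$ locally
uniformly, $m^\perp=h+o(\rho)$.

For a bounded function $\theta(t)$, write
$\theta\circ Y=\int\theta\,dY_t$, where $Y_t=\E[Y|\mathcal F_t]$. This operator
is self-adjoint and commutes with $P$. The second condition in (\ref{cav}) says
that $\E[m\,\theta\circ r]=\E[z\,\theta\circ\zeta]$. With (\ref{zeta}) and
(\ref{lin}) it becomes
\begin{equation}
\E[\zeta\,\theta\circ r_1]
=\E\big[r^\perp\big(A(\theta\circ z)-\theta\circ m^\perp\big)\big]+O(e).
\label{cross}
\end{equation}
Taking $\theta=1$ and using (\ref{perp}) gives
$\rho^2\le C(q^2\rho+q^{9/8}\rho^{3/2})$. Hence $\rho=O(q^2)$,
$\|r^\perp\|=O(q^3)$ and $e=o(q^4)$.

Now $\|\varphi'(u)-\varphi'(z)\|=o(q)$, so
$1-\chi^2=\mathrm{Var}\,\varphi'(u)=3\epsilon+o(\epsilon)$. Thus
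\begin{equation}
\chi=1-\tfrac32\epsilon+o(\epsilon),\qquad q=\tau+\tau^2+o(\tau^2).
\label{q}
\end{equation}
Define $y=\eta/\epsilon$, $\psi=r^\perp/\epsilon^{3/2}$ and
$R=\int_0^1|y|^2dt$. Both $R$ and $\|\psi\|$ are bounded.

The free energy is determined by $R$. Let
$f_{\rm RS}(q)=-\E\ln2\cosh(\beta\sqrt q\,z)-\frac14\beta^2(1-q)^2$. In
(\ref{free}), expand $\ln\cosh$ about $u$ to second order and use the uniform
integrability just noted. This gives
$f(\nu)=f_{\rm RS}(q)+\frac12q\epsilon^2(R+o(1))$. The derivative
$f_{\rm RS}'(q)=\frac12\beta^2[\E\tanh^2(\beta\sqrt q\,z)-q]$ is $O(\tau^3)$
when $q=\tau+O(\tau^2)$. So (\ref{q}) yields
\begin{equation}
f(\nu)=f_{\rm RS}(\tau+\tau^2)+\tfrac29R\,\tau^5+o(\tau^5).
\label{fR}
\end{equation}

It remains to bound $R$. The first condition in (\ref{cav}) says that
$\int\theta|\chi e_1+\epsilon y|^2+\E[m^\perp\theta\circ m^\perp]=\int\theta$,
where $e_1=(1,0)$. Since $\E[\hat h\,\theta\circ\hat h]=\int3t^2\theta$, taking
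the supremum over $|\theta|\le1$ shows that
\begin{equation}
y=p\,e_1+\xi,\qquad p(t)=\tfrac32(1-t^2),\qquad\textstyle\int|\xi_1|\to0 .
\label{L1}
\end{equation}
Hence $R=\frac65+\int|\xi|^2+o(1)$. In the Parisi model $y_2=0$, while $y_1$ is
nonnegative and concave, hence uniformly bounded. There (\ref{L1}) gives
$R\to\frac65$, so
\begin{equation}
f_0=f_{\rm RS}(\tau+\tau^2)+\tfrac4{15}\tau^5+o(\tau^5).
\label{f0}
\end{equation}
This proves the lower bound in Theorem 3.

For the upper bound write $W_t(\phi)=\int_0^t\phi\cdot dW$, and let colons
denote Wick products. Then $\epsilon^{-1/2}AW(\phi)$ converges, uniformly for
$\phi$ bounded in $L^2$, to
\begin{equation}
\hat A\phi=-\frac3{\sqrt6}\,\wick{W(\phi)z^2}
=-\frac3{\sqrt6}\int_0^1\big(\wick{z_t^2}\,\phi\cdot dW
+2\,\wick{z_tW_t(\phi)}\,dz\big).
\end{equation}
Let $\ell\ge0$ be bounded. The third condition in (\ref{cav}) gives
$\E[r\,\ell\circ r]\le\E[\zeta\,\ell\circ\zeta]$. By (\ref{lin}) and (\ref{q}),
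$r_1=(1+\frac32\epsilon)\zeta-A^*r^\perp+o(\epsilon^2)$. Substituting this, and
rescaling (\ref{cross}), we obtain
\begin{align}
\textstyle3\int\ell|y|^2-2\E[\psi\hat A(\ell y)]+\E[\psi\,\ell\circ\psi]&\le o(1),\\
\textstyle\int\theta|y|^2-\E\big[\psi\big(\hat A(\theta e_1)-\theta\circ\hat h\big)\big]&=o(1).
\end{align}
Together these give
\begin{equation}
R\le\textstyle\int(1-\theta-3\ell)|y|^2+\E[\psi\Upsilon]-\E[\psi\,\ell\circ\psi]+o(1),
\end{equation}
where, with $\phi=\theta e_1+2\ell y$,
\begin{equation}
\Upsilon=\hat A\phi-\theta\circ\hat h
=-\sqrt6\int_0^1\big(\ell\,\wick{z_t^2}\,y\cdot dW+\wick{z_tW_t(\phi)}\,dz\big).
\end{equation}
By Cauchy--Schwarz for martingales,
$\E[\psi\Upsilon]-\E[\psi\,\ell\circ\psi]\le\frac14\int\ell^{-1}d\,\E\Upsilon_t^2$.
Put $\Theta(t)=\int_0^t\phi_1$. Evaluating the Gaussian moments, we find
\begin{equation}
R\le\int_0^1\Big[(1-\theta-2p\ell)|y|^2+6t\,y_1\Theta
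+\frac3{2\ell}\Big(t\int_0^t|\phi|^2+\Theta^2\Big)\Big]dt+o(1).
\label{dual}
\end{equation}

We now choose, for a fixed $a>1$,
\begin{equation}
\ell(t)=\frac{4t}{3(a-t)^2},\qquad\vartheta(t)=1+\frac{8t^2}{3(a-t)},\qquad
\theta=\vartheta-2p\ell .
\end{equation}
Then $\phi=\vartheta e_1+2\ell\xi$. By (\ref{L1}), all terms linear in $\xi_1$
tend to zero, and $\Theta(t)=\int_0^t\vartheta+o(t)$ uniformly. Since
$6tp=-(p^2)'$ and $p(1)=0$, the second term of (\ref{dual}) integrates to
$\int p^2\vartheta+o(1)$. Use also
$(\int_0^t\vartheta)^2\le t\int_0^t\vartheta^2$, and put
$L(s)=\int_s^1t\,\ell(t)^{-1}dt\le\frac14(a-s)^3$. Then
\begin{equation}
R\le\frac65+\int_0^1(1-\vartheta+6\ell^2L)|\xi|^2+3\int_0^1L\vartheta^2+o(1).
\end{equation}
Our choice makes $1-\vartheta+6\ell^2L\le0$. Letting $a\downarrow1$, we
conclude that
\begin{equation}
\limsup R-\frac65\le\frac34\int_0^1
\Big[(1-s)^3+\frac{16}3s^2(1-s)^2+\frac{64}9s^4(1-s)\Big]ds
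=\frac{359}{720}<\frac12 .
\end{equation}
With (\ref{fR}) and (\ref{f0}) this proves Theorem 3.

\medskip
To compare with the BM theory, we expand its prediction for the dominant states
\cite{BM80,ABM}. The theorems do not depend on this comparison. Let $\Delta$
and $\lambda$ be the BM parameters at the saddle point that counts all
solutions. We take the branch with $q\simeq\tau$, $\Delta\ne0$ and
$\Delta,\lambda=O(\tau^2)$.

In the variable $x=\ath m/(\beta\sqrt q)$, the BM single-site weight is the
standard Gaussian tilted by $e^V$. Here $V=d\,x\varphi+l\varphi^2$,
$d=\Delta/\beta$ and $l=\lambda q-d^2/2$. With brackets for this average, the
saddle-point equations are
\begin{equation}
\langle\varphi^2\rangle=1,\qquad\langle x\varphi\rangle=\chi+2d,\qquad
l=\beta qd+\tfrac12\langle x^2-1\rangle-d(\chi+2d).
\end{equation}
Let $a=1-\langle x\varphi\varphi'\rangle\simeq2q$ and
$b=\langle\varphi^2\varphi'\rangle\simeq1$. Integration by parts against
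$\varphi$, $x$, $x\varphi'$ and $\varphi\varphi'$ gives
\begin{equation}
2lb=da,\qquad
\frac a{2b}\big(x_p-\langle\varphi\varphi'V'\rangle\big)
=\tfrac12\langle x\varphi'V'\rangle-d .
\end{equation}
The second equation reads $q(x_p-2d)=-2qd+o(\tau^3)$, so $x_p=o(\tau^2)$. Thus
(\ref{q}) holds again, and $\langle\varphi^2\rangle=1$ gives $d\simeq\epsilon$.

The dominant free energy $f_{\rm BM}$ is the average of
$f_1+\frac12\beta^2q(m^2-q)$. This function has Gaussian mean $f_{\rm RS}(q)$.
Its Hermite coefficients are $O(q^4)$ in degree two,
$-q^2/12+O(q^3)$ in degree four, and $O(q^3)$ beyond. The degree-four
coefficient of $V$ is $-qd/3+O(q^4)$. Therefore
$f_{\rm BM}=f_{\rm RS}(q)+\frac23q^3d+O(q^6)$, and by (\ref{f0})
\begin{equation}
f_{\rm BM}=f_0+\tfrac8{45}\tau^5+o(\tau^5).
\end{equation}
Near $T_c$, the realizable states thus cover at most five eighths of the
distance from equilibrium to the states that dominate the BM count.

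These results have definite limits. The solutions we construct have an
arbitrarily small residual as $N\to\infty$, but we have not shown that exact
solutions lie nearby. The negative results apply to exact solutions too, but
not to algorithms that read the whole of $J$. The constant $1/9$ is not claimed
to be optimal, and we have not proved that $\varepsilon_\beta$ is of order
$\tau^5$. Away from $T_c$, the comparison with $f_{\rm BM}$ remains open,
although Theorem 1 reduces it to a single-site problem.

In summary, the free energy of a computed TAP state does depend on the
algorithm, at every $0<T<T_c$. Close to $T_c$, no algorithm using $o(N)$
products reaches the dominant BM free energy. For such algorithms, a narrow
range of observed free energies is therefore to be expected there even if the
BM count is correct.

\end{document}
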